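# Energy Tests for Incomplete Samples: Unequal Missingness and Sharp Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Aleksić and Milošević (2025) derived the null limit of a weighted energy statistic for two incomplete samples. They work in fixed dimension and assume that both samples lose entries in the same way. We construct a different weighting for which a limit of the same type holds under unequal mechanisms, in any finite or infinite dimension, and for any ratio of the sample sizes $n$ and $m$. A multiplier bootstrap gives a consistent test.

We then study power. Let $N=nm/(n+m)$, and let each entry be observed with a known conditional probability of at least $p$. For data in the unit ball, energy distances of order $N^{-\gamma}$ are detected, where $\gamma=\min\{1,p^2/(1-p^2)\}$ and the constants do not depend on the dimension. Losing up to 29% of the entries therefore costs only a constant factor, even if no case is complete. For $p<1/\sqrt2$, no weighted distance attains a better exponent on the scale of its null standard deviation. The original weighting has exponent at most $p^2/(2-p^2)$.

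## 1 Introduction

The energy test (Baringhaus and Franz, 2004; Székely and Rizzo, 2004) and the related kernel tests (Gretton et al., 2012) are standard tools for comparing two multivariate samples. One reason is that their basic guarantee does not involve the dimension: for bounded data, an energy distance of order $1/N$ is detectable. Missing entries put this guarantee in doubt. If each of $d$ entries is observed independently with probability $p$, only a fraction $p^d$ of the cases is complete.

Aleksić and Milošević (2025) proposed to use all cases, by measuring the distance between two cases on their common coordinates and weighting it by the number of these coordinates. Their Theorem 2 gives a weighted chi-square null limit. It requires a fixed dimension, proportional sample sizes, and the same joint law of data and response indicators in both samples. They examine resampling and power by simulation, and they leave growing dimension as an open problem.

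Other work treats parts of this problem. Zhang et al. (2025) permute labels within missingness patterns, which tolerates unequal pattern frequencies but needs patterns that recur in both samples. Yadav (2026) allows unequal missingness in high dimension, but tests only the means. Gaigall and Wübbolding (2026) outline a projection approach in Hilbert spaces and leave its two-sample theory to later work. Zeng et al. (2024) bound the kernel statistic over all imputations, which gives a conservative test under arbitrary missingness. We know of no earlier test for data with missing entries whose power is guaranteed, uniformly in the dimension, in terms of the energy distance between the full distributions.

Here we obtain such a test. Its main ingredient is a bounded unbiased estimator of the Euclidean distance between two incompletely observed vectors. Several tools come from lossy population recovery, the problem of estimating the probabilities of binary strings from samples with erased bits (Dvir et al., 2012; Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). These tools are the coordinatewise inversion of erasures, the use of analytic continuation, and the extremal function in Appendix D. The exponent there is governed by $p/(1-p)$. Ours involves $p^2$, the probability that two cases share a coordinate.

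Section 2 fixes the notation. Section 3 introduces the new weighting and extends the limit theorem. Section 4 gives the upper and lower bounds on power, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Revisiting the weighted energy test

Let $1\le d\le\infty$, where $\mathbb R^\infty$ means $\ell^2$. Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be samples in $\mathbb R^d$, with $n,m\ge2$. We test $H_0:\mu=\nu$, and measure departures from it by the energy distance
$$D(\mu,\nu)=2\mathbf E\|X-Y\|-\mathbf E\|X-X'\|-\mathbf E\|Y-Y'\|.$$
For laws with finite first moments on a separable Hilbert space, $D\ge0$, with equality only if $\mu=\nu$ (Lyons, 2013).

Each vector has response indicators $R(k)\in\{0,1\}$, and we identify $R$ with the set of observed coordinates. The observed values together with $R$ form a *record*. All records are independent. Those of the first sample, $Z_1,\dots,Z_n$, have law $F_1$, and those of the second, $Z_{n+1},\dots,Z_{n+m}$, have law $F_2$.

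For a symmetric real function $g$ of two records, put $G_{ij}=g(Z_i,Z_j)$ for $i\ne j$ and $G_{ii}=0$. Define
$$U^g=\frac2{nm}\sum_{i\le n<j}G_{ij}-\frac1{n(n-1)}\sum_{i,j\le n}G_{ij}-\frac1{m(m-1)}\sum_{i,j>n}G_{ij}.$$
Let $T^g$ be the same expression with $n^2$ and $m^2$ in the last two denominators. If $\bar G_1,\bar G_2$ are the off-diagonal averages within the two samples, then
$$T^g-U^g=\bar G_1/n+\bar G_2/m.\tag{1}$$
The statistic of Aleksić and Milošević is $T^{\rho_W}$. For $d<\infty$ and records $Z,Z'$ of vectors $X,X'$, their weighted distance is
$$\rho_W(Z,Z')=\frac{|A|}{d}\,\|(X-X')_A\|,\qquad A=R\cap R'.$$

We shall use the Hoeffding decomposition. Put $h(z)=\int g(z,\cdot)\,d(F_2-F_1)$ and $\theta=\int h\,d(F_1-F_2)$. Let $c_i=1/n$ for $i\le n$ and $c_i=-1/m$ for $i>n$, so that $\sum c_i^2=1/N$. Then
$$U^g=\theta+\Lambda+Q,\qquad \Lambda=2\sum_i c_i\big(h(Z_i)-\mathbf Eh(Z_i)\big).\tag{2}$$
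Here $Q$ is $U^g$ with every $G_{ij}$ replaced by its doubly centred version. These versions are uncorrelated for distinct pairs. Writing $v_{11},v_{12},v_{22}$ for their variances in the three blocks,
$$\mathbf EQ^2=\frac{4v_{12}}{nm}+\frac{2v_{11}}{n(n-1)}+\frac{2v_{22}}{m(m-1)}\le\frac4{N^2}\max_{i,j}\mathbf EG_{ij}^2.\tag{3}$$

For $\rho_W$, the assumption of equal mechanisms cannot be dropped. Let $d=1$ and $\mu=\nu$, and let the two samples be observed completely at random with probabilities $p_1\neq p_2$. Then $\theta=-(p_1-p_2)^2\mathbf E|X-X'|$, so $NT^{\rho_W}\to-\infty$ unless $\mu$ is a point mass.

## 3 A new procedure

### 3.1 Weighting each coordinate

Fix $0<p\le1$. We use the following condition on the missingness.

**Condition $(M_p)$.** In each sample,
$$\mathbf P\big(R(k)=1\mid X,R(1),\dots,R(k-1)\big)=P_k\ge p,$$
where $X$ is the full vector and $P_k$ is a known function of $(R(l),R(l)X(l))_{l<k}$. These functions may differ between the samples.

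This is a sequential form of missingness at random (compare Robins and Gill, 1997). It covers independent loss of entries, at rates that may depend on the variable, the sample and fully observed control variables. Unknown rates are treated in Section 4.2.

Attach to each record the weights $V(k)=R(k)/P_k$. With $\kappa=1/(2\sqrt\pi)$, we have the classical formula
$$\|x\|=\kappa\int_0^\infty\big(1-e^{-t\|x\|^2}\big)t^{-3/2}\,dt.\tag{4}$$
The exponential factorizes over the coordinates, and we weight each factor separately. For complex $s$, define
$$\hat\rho_s(Z,Z')=\kappa\int_0^\infty\Big[1-\prod_k\Big(1-sV(k)V'(k)\big(1-e^{-t(X(k)-X'(k))^2}\big)\Big)\Big]t^{-3/2}\,dt.\tag{5}$$
This is a one-dimensional integral that involves only the coordinates observed in both records. Let $\rho_s(X,X')$ be the same integral with all weights equal to 1. By (4), for real $s\in(0,1]$,
$$\rho_s(x,x')=\mathbf E\|(x-x')_S\|,\tag{6}$$
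where $S$ contains each coordinate independently with probability $s$.

**Lemma 1.** *Assume $(M_p)$ and $|s-p^2|\le p^2$. For independent records $Z,Z'$ from either sample, with full vectors $X,X'$,*
$$|\hat\rho_s(Z,Z')|\le3\|X-X'\|,\qquad \mathbf E\big[\hat\rho_s(Z,Z')\mid X,X'\big]=\rho_s(X,X').$$
*If $\mu=\nu$ has a finite first moment, then $h=0$ for $g=\hat\rho_s$.*

The proof is in Appendix A. Write $\hat\rho$ for $\hat\rho_s$ with $s=\min\{1,2p^2\}$. If $p\ge1/\sqrt2$, then $\hat\rho$ is unbiased for $\|X-X'\|$, and $U^{\hat\rho}$ is unbiased for $D(\mu,\nu)$.

### 3.2 Null distribution and resampling

When the mechanisms differ, the records are not exchangeable under $H_0$. We therefore resample with random signs, in the manner of Dehling and Mikosch (1994).

**Algorithm 1** (level $\alpha$, with $B\ge1/\alpha-1$ replicates).

1. Compute $G$ and $U^g$.
2. Split $G$ into four blocks according to the samples. In each block, subtract the row and column means and add the grand mean. Call the result $G^c$.
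3. Draw independent uniform signs $\xi_i$ and compute $U^*=-\sum_{i\ne j}c_ic_j\xi_i\xi_jG^c_{ij}$.
4. Repeat step 3 to obtain $U_1^*,\dots,U_B^*$.
5. Reject $H_0$ if $1+\#\{l:|U_l^*|\ge|U^g|\}\le\alpha(B+1)$.

**Theorem 1.** *Let $n,m\to\infty$ with $n/(n+m)\to\lambda\in[0,1]$.*

*(a) Let $g$ be square integrable with respect to $(F_1+F_2)^{\otimes2}$, and let $h=0$ almost everywhere under $F_1+F_2$. Put $\bar g(z)=\int g(z,\cdot)\,dF_1$, $\eta=\int\bar g\,dF_1$ and*
$$K(z,z')=\bar g(z)+\bar g(z')-g(z,z')-\eta.$$
*Let $\beta_j$ be the nonzero eigenvalues of $K$ on $L^2((1-\lambda)F_1+\lambda F_2)$. Then $N(U^g,U_1^*,\dots,U_B^*)$ converges in distribution to $B+1$ independent copies of $\sum_j\beta_j(\chi^2_{1,j}-1)$, where the $\chi^2_{1,j}$ are independent $\chi_1^2$ variables. Moreover,*
$$NT^g\xrightarrow{D}\eta+\sum_j\beta_j(\chi^2_{1,j}-1).$$

*(b) Let $d\le\infty$, let $\mu,\nu$ have finite second moments, assume $(M_p)$, and take $g=\hat\rho$. If $\mu=\nu$, then (a) applies, however the two mechanisms differ. The rejection probability of Algorithm 1 then tends to $\lfloor\alpha(B+1)\rfloor/(B+1)$, unless $\mu$ is a point mass. If $\mu\ne\nu$, the rejection probability tends to 1.*

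The proof is in Appendix B. Part (a) uses the classical spectral argument; for complete data with non-proportional sample sizes, see Wei et al. (2025). The new point is that $\hat\rho$ satisfies $h=0$ although $F_1\ne F_2$.

**Remark 1.** The case $g=\rho_W$, $F_1=F_2$, $0<\lambda<1$ is Theorem 2 of Aleksić and Milošević, with one correction. In their notation $\beta_j=\lambda_jc_j$, so the factor 2 in front of their series should be omitted. For example, for completely observed fair coin tosses, $NT^{\rho_W}=2N(\bar X-\bar Y)^2\to\frac12\chi_1^2$, whereas their formula gives $\chi_1^2-\frac12$.

**Remark 2.** Under their assumption of identical joint laws, the probabilities $P_k$ need not be correct. Any working probabilities in $[p,1]$, given by the same functions in both samples, leave $F_1=F_2$. Part (a) then applies to $\hat\rho$, even for data missing not at random.

## 4 Power study in arbitrary dimension

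### 4.1 Guaranteed power

Put $\gamma=\min\{1,p^2/(1-p^2)\}$. If $p^2\ge1/2$, let $g_N=\hat\rho_1$ and $M_p=6$.

If $p^2<1/2$, the point $s=1$ lies outside the disc in Lemma 1, and we extrapolate to it from the boundary of that disc. Put $b=1/(2p^2)$ and $M_p=3/\sqrt{b(b-1)}$, and define
$$g_N=\frac1{2\pi}\int_{-\infty}^\infty\hat\rho_{1/w}\,\frac{N^{2\gamma(w-1)}}{w(w-1)}\,dy,\qquad w=b+iy.\tag{7}$$
This function is real by conjugate symmetry.

**Theorem 2.** *Assume $(M_p)$, and let $\mu,\nu$ be supported in the unit ball. For all $n,m\ge2$ and $d\le\infty$, the test that rejects when*
$$|U^{g_N}|>2M_p\,\alpha^{-1/2}N^{-\gamma}\tag{8}$$
*has level at most $\alpha$. Its type II error is at most*
$$C\,\big(N^\gamma D(\mu,\nu)\big)^{-1/2},$$
*where $C$ depends only on $p$ and $\alpha$. The same type II bound holds for Algorithm 1 with $g=g_N$, with $C$ depending also on $B$.*

The proof is in Appendix C.

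**Remark 3.** For $p\ge1/\sqrt2$ the rate is $1/N$, and no test can improve it, even with complete data. Indeed, Bernoulli laws with parameters $1/2$ and $1/2+\epsilon$ have $D=2\epsilon^2$. If the smaller sample is the perturbed one, the chi-square divergence of the data from the null is at most $(1+4\epsilon^2)^{2N}-1$.

### 4.2 Unknown observation rates

Suppose that entries are lost independently of one another and of the data. Suppose also that the observation probabilities are unknown, may depend on the variable and the sample, and are all at least $p+\delta$ for some $\delta>0$.

In column $k$ of the first sample, draw $\ell_k\sim\mathrm{Bin}(n,p)$. Retain $\ell_k$ observed entries chosen uniformly, or all of them if there are fewer. Treat the second sample likewise, and give every retained entry the weight $1/p$.

**Proposition 1.** *After this thinning, the conclusions of Theorem 1(b) and Theorem 2 hold. The constant in (8) must be enlarged, and both it and $C$ then depend also on $\delta$, but not on $d$.*

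The proof is at the end of Appendix C.

### 4.3 Limits of weighting

Call $g$ a *weighted distance* if it depends on two records only through $R$, $R'$ and the numbers $|X(k)-X'(k)|$, $k\in R\cap R'$. We impose no condition on its sign or size, and it may depend on $n$, $d$ and $p$. Examples are $\rho_W$, any radial kernel evaluated on the common coordinates, and $g_N$ when all $P_k=p$.

**Theorem 3.** *Let $m=n$, and let every entry be observed with probability $p\in(0,1)$, independently of everything else. Fix $u\in\{p^2,\ p^2/2,\ p\}$. For all large $n$ there are laws $\mu_n,\nu_n$ on the unit sphere, in dimension $O(\log^3n)$, with*
$$D(\mu_n,\nu_n)\ge n^{-u/(1-u)}(\log n)^{-C}.$$
*Data from the null $(\nu_n,\nu_n)$ and from the alternative $(\mu_n,\nu_n)$ can be coupled so that the following holds, with $C$ depending only on $p$.*

*(a) If $u=p^2$, then for every weighted distance $g$,*
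$$\mathbf E\big|U^g_{\rm alt}-U^g_{\rm null}\big|\le C(\log n)^{-1/2}\,\mathrm{sd}\big(U^g_{\rm null}\big).\tag{9}$$

*(b) If $u=p^2/2$, then (9) holds for $U^{\rho_W}$ and for $T^{\rho_W}$.*

*(c) If $u=p$, then the total variation distance between the two laws of the observed data tends to 0.*

The proof is in Appendix D. Part (c) is essentially the lower bound of Polyanskiy et al. (2017), expressed in energy distance, and is included for comparison.

Inequality (9) says that the standardized statistic has the same limit laws under the null and under the alternative. In particular, a test that rejects only when $|U^g|$ exceeds $\alpha^{-1/2}$ null standard deviations, as (8) does, has power at most $\alpha+o(1)$.

In this sense, for $p<1/\sqrt2$, the exponent $\gamma$ is the best possible among weighted distances. For every $p<1$, the exponent of the original weighting is at most $p^2/(2-p^2)<\gamma$. With 10% of the entries missing, $T^{\rho_W}$ overlooks alternatives at distance about $n^{-0.68}$, while $U^{\hat\rho}$ detects all alternatives at distance $C/n$.

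## 5 Reflections and future work

Weighting the coordinates inside the representation (4) removes the need for equal mechanisms and restores a dimension-free power guarantee. Weighted distances retain the complete-data rate for $p\ge1/\sqrt2$ and lose it below that value.

Several questions remain. For $p<1/\sqrt2$ we have proved optimality only among weighted distances, and other tests may do better. The bootstrap level is established for fixed laws and fixed $g$; the level guarantee that is uniform in $d$ uses the conservative threshold (8). We have not treated estimated probabilities that depend on observed values. Finally, our bounds concern the worst case, and a numerical comparison on typical alternatives would be useful.

## A Proof of Lemma 1

The condition on $s$ reads $|s|^2\le2p^2\operatorname{Re}s$. For $0\le a\le p^{-2}$ it gives $|sa|\le2$ and
$$|1-sa|^2\le1-2a(1-ap^2)\operatorname{Re}s\le1.$$
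Every factor in (5) therefore has modulus at most 1, and differs from 1 by at most $2t(X(k)-X'(k))^2$. So the product converges. By telescoping, the square bracket has modulus at most $2\min\{1,t\|X-X'\|^2\}$. Integration gives
$$|\hat\rho_s|\le8\kappa\|X-X'\|\le3\|X-X'\|.$$

By $(M_p)$ and independence, $V'(k)$ has conditional mean 1 given $Z,X,X',R'(1),\dots,R'(k-1)$. In a finite partial product, integrate out the indicators $R'(k)$ from the last to the first. This replaces every $V'(k)$ by 1. Dominated convergence and Fubini's theorem extend this to (5).

Thus $\mathbf E[\hat\rho_s(z,Z')\mid X']$ does not depend on the mechanism of $Z'$, which gives $h=0$ when $\mu=\nu$. Integrating out the indicators $R(k)$ in the same way gives $\rho_s(X,X')$. ∎

## B Proof of Theorem 1

**Part (a).** Since $h=0$, we have $\bar g(z)=\int g(z,\cdot)\,dF_a$ for $a=1,2$. By symmetry of $g$, also $\int\bar g\,dF_a=\eta$. Hence $\int K(z,\cdot)\,dF_a=0$ for both $a$. For a sign vector $\xi$, put
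$$\Gamma(\xi)=N\sum_{i\ne j}c_ic_j\xi_i\xi_jK(Z_i,Z_j).$$

Functions of the form $f(z)+f(z')$ cancel in $U^g$, so $U^g=-U^K$. By orthogonality, replacing $n(n-1)$ and $m(m-1)$ by $n^2$ and $m^2$ changes this by $O(N^{-2})$ in $L^2$. Therefore $NU^g=\Gamma(\mathbf 1)+o_P(1)$.

The matrix $-G^c$ is the block-centred version of the matrix $(\bar g(Z_i)+\bar g(Z_j)-G_{ij}-\eta)$. The latter has off-diagonal entries $K(Z_i,Z_j)$ and a square integrable diagonal. By degeneracy, its row, column and grand means within blocks are $O(N^{-1/2})$ in $L^2$. So, for random signs,
$$\mathbf E\big(NU^*-\Gamma(\xi)\big)^2=2N^2\sum_{i\ne j}c_i^2c_j^2\,\mathbf E\big(G^c_{ij}+K(Z_i,Z_j)\big)^2=O(1/N).$$

It remains to find the joint limit of $\Gamma(\xi^{(0)}),\dots,\Gamma(\xi^{(B)})$, where $\xi^{(0)}=\mathbf 1$ and the other vectors are those of Algorithm 1.

Let $F=(1-\lambda)F_1+\lambda F_2$. Take orthonormal eigenfunctions in the version $f_j=\beta_j^{-1}\int K(\cdot,z)f_j(z)\,dF(z)$. These are square integrable and centred under both $F_1$ and $F_2$, even if $\lambda\in\{0,1\}$. Hence $K_J=K-\sum_{j\le J}\beta_jf_j\otimes f_j$ is degenerate under both laws. With $F_N=(N/n)F_1+(N/m)F_2$, the contribution of $K_J$ to each $\Gamma(\xi^{(l)})$ has second moment at most
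$$2\iint K_J^2\,dF_N\,dF_N\longrightarrow2\sum_{j>J}\beta_j^2.$$

The rest of $\Gamma(\xi^{(l)})$ equals
$$\sum_{j\le J}\beta_j\Big[\Big(\sqrt N\sum_ic_i\xi_i^{(l)}f_j(Z_i)\Big)^2-N\sum_ic_i^2f_j(Z_i)^2\Big].$$
By the law of large numbers, the subtracted term tends to $\int f_j^2\,dF=1$. By the central limit theorem in each sample, the linear forms indexed by $(j,l)$ converge jointly to independent standard normal variables. Letting $J\to\infty$ proves the first claim. By (1), $N(T^g-U^g)\to\eta$ in probability, which proves the second.

**Part (b).** Lemma 1 gives square integrability and, with (6),
$$\theta=-\iint\rho_s\,d(\mu-\nu)\,d(\mu-\nu)=\mathbf E_S\,D(\mu_S,\nu_S).\tag{10}$$
If $\mu\ne\nu$, their marginals differ on some finite set of coordinates. The set $S$ contains it with positive probability, so $\theta>0$. By (2) and (3), $U^g\to\theta$ in probability. Also $\mathbf E(NU^*)^2\le32\max\mathbf EG_{ij}^2$. Hence the rejection probability tends to 1.

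If $\mu=\nu$, Lemma 1 gives $h=0$, and (a) applies. Suppose that $\mu$ is not a point mass and that $K$ has no nonzero eigenvalue. Then, within at least one of the samples, $\hat\rho(Z,Z')$ is almost surely of the form $f(Z)+f(Z')$. Conditioning on the full vectors shows that $\rho_s$ is additive $\mu\otimes\mu$-almost everywhere. So (10) vanishes for the distinct laws $\mu(\cdot\mid E)$ and $\mu(\cdot\mid E^c)$, where $0<\mu(E)<1$. This contradicts the previous paragraph.

The limit law is therefore continuous, and the rank of $|U^g|$ among the $B+1$ absolute values is asymptotically uniform. ∎

## C Proofs of Theorem 2 and Proposition 1

**Size and bias of $g_N$.** Put $\tau=M_pN^{-\gamma}$. We claim that
$$|g_N|\le N\tau,\qquad|\theta-D(\mu,\nu)|\le24N^{-\gamma},\qquad h=0\ \text{ under }H_0.\tag{11}$$
For $p^2\ge1/2$ this is Lemma 1.

Let $p^2<1/2$. The condition $|1/w-p^2|\le p^2$ is equivalent to $\operatorname{Re}w\ge b$. So Lemma 1 applies on the line in (7), and it gives the third claim. Since $2\gamma(b-1)=1-\gamma$, the Cauchy–Schwarz inequality gives
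$$|g_N|\le\frac{6N^{1-\gamma}}{2\pi}\int\frac{dy}{|w||w-1|}\le\frac{3N^{1-\gamma}}{\sqrt{b(b-1)}}=N\tau.$$

The conditional mean of $g_N$ given $X,X'$ is (7) with $\rho_{1/w}$ in place of $\hat\rho_{1/w}$. By the bounds of Appendix A with $p=1$, the function $w\mapsto\rho_{1/w}(X,X')$ is continuous and bounded by 6 on $\operatorname{Re}w\ge1/2$, and analytic in the interior.

Shift the line of integration to $\operatorname{Re}w=1/2$. The integrand is $O(y^{-2})$ in the strip, and its only pole there is $w=1$, with residue $\|X-X'\|$. The remaining integral has modulus at most
$$\frac{6N^{-\gamma}}{2\pi}\int\frac{dy}{1/4+y^2}=6N^{-\gamma}.$$
The absolute coefficients in $U^g$ sum to 4, which completes (11).

**Level.** Under $H_0$ we have $U^{g_N}=Q$, and $\mathbf EQ^2\le4\tau^2$ by (3). Chebyshev's inequality gives level at most $\alpha$.

**Power.** We do not assume that $g_N$ is of negative type, so the usual bound on $v^2=\operatorname{Var}\Lambda$ in terms of $\theta$ is unavailable. We show instead that a large $v$ also leads to rejection.

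By enlarging $C$, we may assume that $N^\gamma D$ is so large that $\theta\ge D/2$ and $a:=(\theta/\tau)^{1/4}\ge2\alpha^{-1/2}$. Then
$$\mathbf P(|U^{g_N}|\le a\tau)\le4a^{-2}+\mathbf P(|\theta+\Lambda|\le2a\tau).$$
Since $2a\tau\le\theta/2$, Chebyshev's inequality bounds the last probability by $4v^2/\theta^2$.

The independent summands of $\Lambda$ are bounded by $8\tau$, so their third absolute moments sum to at most $8\tau v^2$. If $v>0$, the Berry–Esseen theorem bounds the same probability by $Ca\tau/v$. The smaller of the two bounds is at most
$$(4v^2/\theta^2)^{1/3}(Ca\tau/v)^{2/3}=C'(a\tau/\theta)^{2/3}=C'a^{-2}.$$
Finally, $a^{-2}\le(2M_p)^{1/2}(N^\gamma D)^{-1/2}$. This proves the bound for the test (8).

For Algorithm 1, $|G^c_{ij}|\le4N\tau$ gives $\mathbf E(U^*)^2\le32\tau^2$. Hence $\max_l|U_l^*|\le a\tau$ except with probability at most $32Ba^{-2}$, and the same bound follows. ∎

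**Proof of Proposition 1.** Define ideal records as follows. If a column has fewer than $\ell_k$ observed entries, reveal uniformly chosen missing entries until there are $\ell_k$. The ideal set of retained entries is exchangeable and has binomial size. So the ideal indicators are independent Bernoulli($p$) variables, independent of the data, and Theorems 1 and 2 apply to them.

Let $E$ be the set of columns in which some entry had to be revealed. It is independent of the data, and Hoeffding's inequality gives $\mathbf P(k\in E)\le e^{-n\delta^2}+e^{-m\delta^2}\le2e^{-N\delta^2}$.

The telescoping argument of Appendix A shows that the actual and ideal values of $\hat\rho_s$ differ by at most $3\|(X-X')_E\|$. Moreover,
$$\mathbf E\|(X-X')_E\|^2\le2e^{-N\delta^2}\,\mathbf E\|X-X'\|^2.$$
Both $U^g$ and $U^*$ are linear in $G$, with absolute coefficients summing to at most 16. For $g=\hat\rho$, they therefore differ from their ideal versions by $o(1/N)$ in $L^2$, so Theorem 1(b) carries over.

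For $g=g_N$, the differences are at most $CN\tau e^{-N\delta^2/2}\le C\delta^{-2}\tau$ in $L^2$. They can be absorbed into the bounds on $\mathbf EQ^2$ and $\mathbf E(U^*)^2$ in the preceding proof. ∎

## D Proof of Theorem 3

Throughout, $c$ and $C$ are positive constants depending only on $p$. For an integer $L$, put
$$\varepsilon(r)=e^{-L(1/r-1)}\quad(0<r\le1),\qquad\varepsilon(0)=0.$$
Choose the least $L$ with $\varepsilon(u)^2\le n^{-1}(\log n)^{-13}$. Then $L\asymp\log n$. Set $d=L^3$.

Convexity of $1/r$ gives $\varepsilon(r)\le\varepsilon(u)e^{L(r-u)/u^2}$. Let $J$ be a sum of at most $d$ independent Bernoulli variables with $\mathbf EJ/d\le u+C/L$. Hoeffding's lemma then yields
$$\mathbf E\,\varepsilon(J/d)^l\le C'\varepsilon(u)^l,\qquad1\le l\le8.\tag{12}$$

### D.1 The two laws

Following Polyanskiy et al. (2017), consider
$$\Phi(z)=(1-z)^2\exp\Big(-L\frac{1+z}{1-z}\Big)=\sum_{k\ge0}a_kz^k.$$
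For $0<r\le1$, write
$$\Phi(1-r+rz)=r^2(1-z)^2\exp\Big(L-\frac{2L}{r(1-z)}\Big)=\sum_{j\ge0}a_j^{(r)}z^j.$$
On the unit disc, $\operatorname{Re}\frac2{1-z}\ge1$. So this function is bounded by $4r\varepsilon(r)$, and its derivative by $6Lr\varepsilon(r)$. Parseval's identity gives
$$\sum_j(j+1)^2\big(a_j^{(r)}\big)^2\le100L^2r^2\varepsilon(r)^2.\tag{13}$$
In particular $\sum|a_k|\le13L$, and $\sum a_k=\Phi(1-)=0$.

Identify $\omega\in\{-1,1\}^d$ with the unit vector $\omega/\sqrt d$. Consider the walk that starts at $(1,\dots,1)$ and flips one uniformly chosen sign at each step. Let $W_k$ be its law after $k$ steps. Put $\zeta=\sum_ka_kW_k$ and $b_k=1/((k+1)(k+2))$, and define
$$\nu=\frac13\Big(\mathrm{Unif}+\sum_kb_kW_k+\frac{|\zeta|}{\|\zeta\|}\Big),\qquad\sigma=\frac{\zeta}{39L^2},\qquad\mu=\nu+\sigma.$$
Here $|\zeta|$ is the variation measure of $\zeta$, and $\|\zeta\|\le13L$ is its mass, which is positive by (14) below. The measure $\sigma$ has total mass 0 and satisfies $|\sigma|\le\nu/L$. So $\mu$ is a probability law.

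**Energy distance.** Write $\omega^S=\prod_{k\in S}\omega_k$. Under $W_k$ its mean is $(1-2r)^k$, where $r=|S|/d$. Therefore
$$\hat\sigma(S):=\int\omega^S\,d\sigma=\frac{\Phi(1-2r)}{39L^2}=\frac{4r^2\varepsilon(r)}{39L^2}.\tag{14}$$
Let $S_t$ contain each coordinate independently with probability $q_t=(1-e^{-4t/d})/2$. Then
$$e^{-t\|\omega-\omega'\|^2/d}=\mathbf E\big[\omega^{S_t}\omega'^{S_t}\big].\tag{15}$$
By (4), $D(\mu,\nu)=\kappa\int_0^\infty\mathbf E\hat\sigma(S_t)^2\,t^{-3/2}dt$.

For $t\ge d^2$ we have $\mathbf P(|S_t|\ge d/2)\ge1/2-de^{-4d}\ge1/4$. On this event $\hat\sigma(S_t)\ge e^{-L}/(39L^2)$. Hence $D(\mu,\nu)\ge cL^{-7}e^{-2L}$, which gives the stated bound by the choice of $L$.

**Marginals.** Let $A$ be a nonempty set of coordinates and $r=|A|/d$. Let $W_{A,j}$ be the $j$-step law of the walk on $\{-1,1\}^A$. Each step of the full walk falls in $A$ with probability $r$. So the marginals on $A$ satisfy
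$$\zeta_A=\sum_ja_j^{(r)}W_{A,j},\qquad\nu_A\ge\frac13\sum_jb_j^{(r)}W_{A,j},\qquad b_j^{(r)}=\sum_{k\ge j}b_k\binom kjr^j(1-r)^{k-j}.$$
The numbers $\binom kjr^{j+1}(1-r)^{k-j}$ form a negative binomial law under which $k+1$ has mean $(j+1)/r$. Since $b_k\ge\frac12(k+1)^{-2}$, Jensen's inequality gives $b_j^{(r)}\ge\frac r2(j+1)^{-2}$. By Cauchy–Schwarz and (13),
$$\Delta_A:=\sum_{\omega_A}\frac{\sigma_A(\omega_A)^2}{\nu_A(\omega_A)}\le\frac3{39^2L^4}\sum_j\frac{(a_j^{(r)})^2}{b_j^{(r)}}\le\varepsilon(|A|/d)^2.\tag{16}$$
The final bound also holds for $A=\emptyset$.

### D.2 Part (c)

By (12) and (16), the chi-square divergence of $F_1$ from $F_2$ is $\mathbf E\Delta_R\le C\varepsilon(p)^2=o(1/n)$. The divergence between their $n$-fold products therefore tends to 0. The second sample has the same law in both experiments, so (c) follows.

### D.3 The coupling

Let $F=F_2$, and note that $F_1\le2F$. Let $K$ be the kernel of Theorem 1 for the null pair $(F,F)$. Norms of kernels are taken in $L^2(F\otimes F)$; they are finite because there are finitely many records. By (3), $\mathrm{sd}(U^g_{\rm null})\ge2\|K\|/n$.

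Start from null data. Independently with probability $1/L$, replace each record of the first sample by a fresh record of a vector drawn from the probability law $\nu+L\sigma\le2\nu$. This produces data from $(\mu,\nu)$.

The resulting change in each $K(Z_i,Z_j)$ has second moment at most $C\|K\|^2/L$. Apply (3) to these changes, regarded as functions of the independent coupled pairs of records. This gives
$$\mathbf E(Q_{\rm alt}-Q_{\rm null})^2\le C\|K\|^2/(Ln^2).$$
Under the null, $U^g_{\rm null}=Q_{\rm null}$. So (9) follows once the terms $\theta,\Lambda$ of the alternative satisfy
$$|\theta|+\mathbf E|\Lambda|\le C\|K\|/(n\sqrt L).\tag{17}$$
For any set $\mathcal T$ of records, splitting $h$ over $\mathcal T$ and its complement gives
$$\mathbf E|\Lambda|\le\Big(\frac{12}n\int_{\mathcal T}h^2\,dF\Big)^{1/2}+12\int_{\mathcal T^c}|h|\,dF.\tag{18}$$

### D.4 Part (a)

Given $R,R'$, a weighted distance is a function of the products $\omega_k\omega_k'$, $k\in A=R\cap R'$. Let $\psi(R,R')$ be its average over uniform signs, and put $g_0=g-\psi$. Since $\sigma$ has mass 0, the functions $g$ and $g_0$ have the same $h$ and $\theta$.

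Let $\Pi$ be the operator that averages a function of a record over uniform signs, keeping the pattern fixed. Since $\mathrm{Unif}\le3\nu$, its norm on $L^2(F)$ is at most $\sqrt3$. Applied to either argument, it sends $g$ to $\psi$. Also $I-\Pi$ annihilates constants. Hence
$$g_0=(I-\Pi)^{\otimes2}g=-(I-\Pi)^{\otimes2}K,\qquad\text{so}\quad\|g_0\|\le8\|K\|.\tag{19}$$

We have $\theta=-\mathbf E_{R,R'}\iint g_0\,d\sigma_A\,d\sigma_A$. For a record $z$ with pattern $R$, we have $h(z)=-\mathbf E_{R'}\int g_0(z,\cdot)\,d\sigma_A$. The Cauchy–Schwarz inequality gives
$$|\theta|\le(\mathbf E\Delta_A^2)^{1/2}\|g_0\|,\qquad h(z)^2\le\mathbf E[\Delta_A\mid R]\int g_0(z,\cdot)^2\,dF.$$
Since $|A|\sim\mathrm{Bin}(d,p^2)$, (12) and (16) yield $|\theta|\le C\varepsilon(u)^2\|g_0\|$.

Let $\mathcal T$ be the set of records with $|R|/d\le p+\sqrt{2\log n/d}$, and note that the square root is at most $C/L$. Given $R$, we have $|A|\sim\mathrm{Bin}(|R|,p)$. So (12) and (16) give $\mathbf E[\Delta_A\mid R]\le C\varepsilon(u)^2$ on $\mathcal T$.

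Off $\mathcal T$ we use $\Delta_A\le1$, together with $F(\mathcal T^c)\le n^{-4}$ from Hoeffding's inequality. By (18),
$$\mathbf E|\Lambda|\le C\big(n^{-1/2}\varepsilon(u)+n^{-2}\big)\|g_0\|.$$
With (19) and the choice of $L$, this proves (17).

### D.5 Part (b)

Let $g=\rho_W$. By (4) and (15),
$$\rho_W=\sum_{\emptyset\ne S\subset A}\lambda_{A,S}\big(1-\omega^S\omega'^S\big),\qquad\lambda_{A,S}=\frac{|A|}d\,\kappa\int_0^\infty\mathbf P(S_t\cap A=S)\,t^{-3/2}dt\ge0.$$
Averaging over uniform $\omega$ shows that $\sum_S\lambda_{A,S}\le2$. The expansion gives
$$\theta=\mathbf E_{R,R'}\sum_S\lambda_{A,S}\hat\sigma(S)^2,\qquad h(z)=\mathbf E_{R'}\sum_S\lambda_{A,S}\,\omega^S\hat\sigma(S).$$
By Cauchy–Schwarz, $\int h^2dF\le2\theta$.

The variable $J_t=|S_t\cap R\cap R'|$ is $\mathrm{Bin}(d,p^2q_t)$. Here $p^2q_t\le p^2/2=u$, and $\mathbf P(J_t>0)\le\min\{1,2t\}$. By (14), Hölder's inequality and (12),
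$$0\le\theta\le\kappa\int_0^\infty\big(\mathbf E\varepsilon(J_t/d)^8\big)^{1/4}\min\{1,2t\}^{3/4}t^{-3/2}dt\le C\varepsilon(u)^2.$$
Applying (18) with $\mathcal T$ the set of all records, we obtain $|\theta|+\mathbf E|\Lambda|\le Cn^{-1}L^{-13/2}$.

Next we bound $\|K\|$ from below. If $A\ne\emptyset$, flipping one sign in $A$ changes $\rho_W$ by at least $d^{-2}$. So its variance over uniform signs is at least $d^{-4}/4$. Since $\nu\ge\mathrm{Unif}/3$ and $\mathbf P(A\ne\emptyset)\ge p^2$, inequality (19) gives $\|K\|\ge cd^{-2}=cL^{-6}$. This proves (17), and hence (9), for $U^{\rho_W}$.

Finally, consider (1). The average $\bar G_2$ is the same in both experiments. Both averages have standard deviation $O(n^{-1/2})$, and the two means of $\bar G_1$ differ by $|\int h\,d(F_1+F_2)|=O(n^{-1/2})$. Passing from $U^{\rho_W}$ to $T^{\rho_W}$ therefore changes each side of (9) by $O(n^{-3/2})$. This is negligible compared with $\|K\|/(n\sqrt L)$. ∎
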